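# Counting weights instead of points: a short proof that weighted sum sandwich algorithms terminate on polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandwich algorithm based on weighted sum scalarization (WSS) grows an inner approximation of a Pareto front by using its facet normals as weights. Koenen, Balvert and Fleuren showed that finitely many expansions capture every nondominated point of a multi-objective linear program. This requires a bounded polyhedral search region containing these points and a full-dimensional initial approximation. Their proof, like a shorter one by Csirmaz, locates each returned point within the boundary of the region, and iterations without improvement need a separate count. We replace both steps by one identity, which shows that different weights selected by the algorithm have different sets of minimizers. The argument allows any selection rule and any exactly optimal solution. For the modified criterion space, we also give a short proof that the number of vertices is the same for all upper bounds strictly above the nadir point, and we recover the bound on the number of linear programs.

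**Keywords:** Multi-objective linear programming, sandwich algorithm, inner approximation, finite termination

## 1 Introduction

A multi-objective linear program (MOLP) with $p\ge 2$ objectives has the form

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$

where $\mathcal X$ is a nonempty polyhedron and $f$ is linear. A point $y$ of the criterion space $\mathcal Y=f(\mathcal X)$ is nondominated if no other $y'\in\mathcal Y$ satisfies $y'\le y$. The aim is to describe the set $\mathcal Y_N$ of nondominated points.

Solanki et al. [1] approximate this set with a sandwich algorithm based on weighted sum scalarization (WSS). Each iteration takes a facet of the convex hull of the known points and uses its inner normal as the weight in a linear program (LP). Normals can have negative entries, so the objectives are bounded from above. If every LP returned a vertex of the search region, termination would be easy to prove. However, even a basic optimal solution need not map to a vertex, and infinitely many different points may be optimal.

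Koenen et al. [2] introduce the modified criterion space (MCS) as the search region. Their main theorem, Theorem 4.1, states that finitely many expansions suffice to obtain $\mathcal Y_N$ when the search region is a polytope containing it. They write each new point as a convex combination of vertices and show that the set of vertices with a positive coefficient never recurs. Using Minkowski sums, they also prove that the MCS has equally many vertices for all upper bounds strictly above the nadir point (their Theorem 4.4).

Csirmaz [3, Theorem 8] had earlier proved termination of essentially the same algorithm in an oracle model. His is the simplest proof we know that allows non-vertex answers, and it is the closest to ours. He divides the iterations into two kinds. Those that confirm a halfspace are counted by the facets of the final polytope. For the others, he takes the face that contains the returned point in its relative interior, observes that this whole face is optimal, and deduces that it cannot recur. Counting faces is also the usual route to termination for Benson-type algorithms, see Hamel et al. [4, Theorem 4.5].

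This paper makes two contributions. First, we prove the main theorem of [2], under its assumptions, by following the weights instead of the returned points. We keep the idea that a polytope has finitely many faces. The rest of the count is the single identity (4), which treats all iterations alike and does not ask where a returned point lies. Second, for upper bounds at or above the nadir point, we list the vertices of the MCS directly. This gives Theorem 4.4 of [2] with an explicit formula, as well as the bound of [2] on the number of LPs. No result of [2] or [3] is used in the proofs.

## 2 Notation

Vector inequalities are componentwise, and $\mathbb R^p_+$ is the closed nonnegative orthant. We write $\mathcal H^{\ge}(w,b)=\{y\mid w^\top y\ge b\}$. A *weight* is a vector of Euclidean length one, with entries of any sign. For a set $K$, let

$$F_K(w)=\arg\min\{w^\top y\mid y\in K\}$$

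denote the set of *all* minimizers. A vertex of a convex set is a point of it that is not the midpoint of two distinct points of the set.

We use the following textbook facts [5, Lectures 1 and 2]. Linear images of polyhedra are polyhedra, so a feasible LP that is bounded below attains its minimum. Bounded polyhedra, or polytopes, are exactly the convex hulls of finite sets, and each is the convex hull of its finitely many vertices. A full-dimensional polytope $K$ is the intersection of the halfspaces belonging to its facets.

By the *faces* of such a $K$ we mean the sets $F_K(w)$, and the facets are the faces of dimension $p-1$. A facet equals $F_K(w)$ for exactly one weight $w$, its inner normal, because $w$ must be orthogonal to the facet and point towards $K$.

As in [2], we assume that $\mathcal Y_N$ is bounded and that each objective attains its minimum over $\mathcal Y$, at a so-called anchor point. The nadir point is given by $y_i^{\mathrm N}=\sup\{y_i\mid y\in\mathcal Y_N\}$. Put $\mathcal Y^+=\mathcal Y+\mathbb R^p_+$. Then

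$$\text{for every } y\in\mathcal Y^+ \text{ there is a } z\in\mathcal Y_N \text{ with } z\le y. \tag{1}$$

Indeed, any minimizer of $\sum_i z_i$ over $\{z\in\mathcal Y\mid z\le y\}$ is nondominated.

For an upper bound $y^{\mathrm{UB}}\ge y^{\mathrm N}$, the MCS is

$$\mathcal Y_{MCS}=\{y\in\mathcal Y^+\mid y\le y^{\mathrm{UB}}\}.$$

It is a polytope containing $\mathcal Y_N$. The same holds for the region $\{y\in\mathcal Y\mid y\le y^{\mathrm{UB}}\}$ of [1].

## 3 WSS sandwich algorithm

Section 3.1 states the algorithm with tolerance zero. Section 3.2 explains how the variants in [2] fit this description.

### 3.1 Steps of the algorithm

Let the search region $P\subseteq\mathbb R^p$ be a nonempty polytope. We denote the inner and outer approximations by IPS and OPS.

0. **Initialize.** Take a full-dimensional polytope $\mathrm{IPS}_0$ as the IPS, and a polyhedron containing $P$ as the OPS.
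1. **Test for termination.** Stop if every facet halfspace $\mathcal H^{\ge}(w,b)$ of the IPS has been selected before or has distance $\delta(w,b)\le0$.
2. **Select and solve.** Select a facet halfspace $\mathcal H^{\ge}(w,b)$ of the IPS that has not been selected before, and compute any $\bar y\in F_P(w)$.
3. **Update.** Replace the IPS by $\operatorname{conv}(\mathrm{IPS}\cup\{\bar y\})$, add $w^\top y\ge w^\top\bar y$ to the OPS, and return to step 1.

### 3.2 Choices within the algorithm

The distance is $\delta(w,b)=b-\inf\{w^\top y\mid y\in O\}$, where $O$ is any set containing $P$. The approaches SOL, CUR and SUB of [2] take for $O$ the current OPS, an earlier OPS, and a relaxation of the OPS, respectively. Running without distances corresponds to $O=\mathbb R^p$. In every case,

$$\delta(w,b)\le 0\quad\Longrightarrow\quad P\subseteq\mathcal H^{\ge}(w,b). \tag{2}$$

In [2], $\mathrm{IPS}_0$ is the convex hull of $y^{\mathrm{UB}}$ and the anchor points. It must be full-dimensional there too, since otherwise that algorithm stops prematurely [2, Appendix B]. We do not require $\mathrm{IPS}_0\subseteq P$, as a dominated anchor point can violate the upper bound.

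For the MCS, step 2 minimizes $w^\top(f(x)+u)$ subject to $x\in\mathcal X$, $u\ge0$ and $f(x)+u\le y^{\mathrm{UB}}$. The point added is $\bar y=f(\bar x)+\bar u$. This is the point used in the proofs of [2], although the pseudocode there prints $f(\bar x)$.

## 4 Properties of the algorithm and the MCS

Section 4.1 contains the whole proof of the main theorem. Sections 4.2 and 4.3 treat the two accompanying results of [2].

### 4.1 The algorithm finds all Pareto points

Let $R=\operatorname{conv}(\mathrm{IPS}_0\cup P)$, which is simply $P$ when $\mathrm{IPS}_0\subseteq P$. Let $q$ be the number of vertices of $R$ and $\Phi$ its number of faces. The IPS only grows, and it stays inside $R$. A linear function attains its minimum over $R$ in $P$ or in $\mathrm{IPS}_0$, so

$$\text{once } w \text{ has been used as a weight, the IPS contains a point of } F_R(w). \tag{3}$$

Furthermore, $\Phi\le 2^q$. Indeed, a convex combination of vertices is optimal exactly when all vertices occurring in it are optimal, so $F_R(w)$ is the convex hull of a set of vertices.

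**Lemma 4.1.** *If the algorithm uses $w'$ and later $w$, and $F_R(w')=F_R(w)$, then $w'=w$.*

*Proof.* Let $I\subseteq R$ be the IPS at the moment $w$ is selected. By (3), $I$ meets $F_R(w')=F_R(w)$, so each of the two weights has the same minimum over $I$ as over $R$. Hence

$$F_I(w')=I\cap F_R(w')=I\cap F_R(w)=F_I(w). \tag{4}$$

The right-hand side is a facet of $I$, and a facet has only one inner normal. □

**Theorem 4.1.** *Let $P$ be a polytope containing $\mathcal Y_N$, and let $\mathrm{IPS}_0$ be full-dimensional. For all choices in step 2, the algorithm uses at most $\Phi\le2^q$ different weights, each at most twice. It stops with $\mathrm{IPS}=R\supseteq\mathcal Y_N$.*

*Proof.* By Lemma 4.1, at most $\Phi$ different weights are used. By (3), after the first use of $w$ the only possible facet halfspace with normal $w$ is $\mathcal H^{\ge}(w,\min_{y\in R}w^\top y)$. Thus $w$ is used at most once more, and the algorithm stops.

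At that moment every facet halfspace of the IPS contains $P$: by (3) if it was selected, and by (2) otherwise. Their intersection is the IPS, which therefore contains $P$ and equals $R$. □

For the search regions and initialization of [2], with $y^{\mathrm{UB}}\ge y^{\mathrm N}$, we have $\mathcal Y_N\subseteq R\subseteq\mathcal Y^+$. By (1), the nondominated points of the final IPS are then exactly $\mathcal Y_N$.

### 4.2 The number of vertices is constant above the nadir point

We classify the vertices of the MCS by the coordinates in which they lie below the upper bound.

For $S\subseteq\{1,\dots,p\}$, let $y_S$ be the restriction of $y$ to the coordinates in $S$. Put $\mathcal Y^+_S=\{y_S\mid y\in\mathcal Y^+\}$, and let $V_S$ be its set of vertices. For $S=\emptyset$, both sets consist of the empty vector. Note that $V_S$ does not depend on $y^{\mathrm{UB}}$. For $s\in\mathbb R^S$, let $\hat s\in\mathbb R^p$ agree with $s$ on $S$ and with $y^{\mathrm{UB}}$ elsewhere.

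**Lemma 4.2.** *Let $y^{\mathrm{UB}}\ge y^{\mathrm N}$ and $s\in\mathcal Y_S^+$. Then $\hat s\in\mathcal Y^+$. If $s\in V_S$, then $s=z_S$ for some $z\in\mathcal Y_N$, and in particular $s\le y_S^{\mathrm N}$.*

*Proof.* By (1), there is a $z\in\mathcal Y_N$ with $z_S\le s$. As $z\le y^{\mathrm{UB}}$, we have $z\le\hat s$, so $\hat s\in\mathcal Y^+$. Moreover, $s$ is the midpoint of $z_S$ and $s+(s-z_S)$, which both lie in $\mathcal Y_S^+$. If $s$ is a vertex, this forces $s=z_S$. □

**Theorem 4.2.** *If $y^{\mathrm{UB}}\ge y^{\mathrm N}$, the vertices of $\mathcal Y_{MCS}$ are exactly the points $\hat s$ with $s\in V_S$ and $S\subseteq\{1,\dots,p\}$. If $y^{\mathrm{UB}}>y^{\mathrm N}$, their number is $\sum_S|V_S|$, which is independent of $y^{\mathrm{UB}}$.*

*Proof.* Let $s\in V_S$. By Lemma 4.2, $\hat s\in\mathcal Y_{MCS}$. Suppose that $\hat s\pm d\in\mathcal Y_{MCS}$. The upper bound forces $d_i=0$ for $i\notin S$, and $d_S=0$ because $s$ is a vertex of $\mathcal Y_S^+$. So $\hat s$ is a vertex.

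Conversely, let $y$ be a vertex of $\mathcal Y_{MCS}$. Put $S=\{i\mid y_i<y_i^{\mathrm{UB}}\}$ and $s=y_S$, so that $y=\hat s$. Suppose that $s\pm d\in\mathcal Y_S^+$ for some $d\ne0$. By convexity we may shrink $d$ until $s\pm d\le y_S^{\mathrm{UB}}$. By Lemma 4.2, $\widehat{s+d}$ and $\widehat{s-d}$ are then distinct points of $\mathcal Y_{MCS}$ with midpoint $y$, a contradiction. So $s\in V_S$.

Finally, let $y^{\mathrm{UB}}>y^{\mathrm N}$ and $s\in V_S$. By Lemma 4.2, $S=\{i\mid\hat s_i<y_i^{\mathrm{UB}}\}$. Hence different pairs $(S,s)$ give different vertices. □

### 4.3 Number of WSS LPs

Let $m$ be the number of nondominated vertices of $\mathcal Y$, and let $\phi_{p-1}$ be the number of facets of $R$. Like [2], we use the following consequence of McMullen's upper bound theorem [6]: for fixed $p$, a $p$-dimensional polytope with $q$ vertices has $\mathcal O(q^{\lfloor p/2\rfloor})$ faces.

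**Lemma 4.3.** *For every $S$, we have $|V_S|\le m$.*

*Proof.* Given $s\in V_S$, let $y$ be the lexicographically smallest point of $\mathcal Y^+$ with $y_S=s$. It exists because $\mathcal Y^+$ is a polyhedron that is bounded below. If $y\pm d\in\mathcal Y^+$, then $d_S=0$ as $s$ is a vertex. It follows that $d=0$, since otherwise one of $y\pm d$ would be lexicographically smaller than $y$.

Thus $y$ is a vertex of $\mathcal Y^+$. By Lemma 4.2, applied to the full index set, it lies in $\mathcal Y_N$. As $\mathcal Y\subseteq\mathcal Y^+$, it is a nondominated vertex of $\mathcal Y$. The map $s\mapsto y$ is injective because $y_S=s$. □

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, step 2 is performed at most $\Phi+\phi_{p-1}$ times. Moreover:*

1. *If $\delta$ is computed from the current OPS and only halfspaces with $\delta>0$ are selected, the bound improves to $\Phi$.*
2. *Let $P=\mathcal Y_{MCS}$ with $y^{\mathrm{UB}}\ge y^{\mathrm N}$. Let $\mathrm{IPS}_0$ be contained in $P$ or be the convex hull of $y^{\mathrm{UB}}$ and the $p$ anchor points. Then the bound is $\mathcal O(m^{\lfloor p/2\rfloor})$, with a constant depending only on $p$.*

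*Proof.* There are at most $\Phi$ first uses of a weight. At a second use of $w$, the selected facet lies in $F_R(w)$ by (3), so $w$ is the inner normal of a facet of $R$. There are thus at most $\phi_{p-1}$ second uses.

In case 1, once $w$ has returned $\bar y$, the IPS contains $\bar y$ and the OPS satisfies $w^\top y\ge w^\top\bar y$. Any later facet with normal $w$ has $\delta\le0$, so there are no second uses.

In case 2, Theorem 4.2 and Lemma 4.3 show that $P$ has at most $2^pm$ vertices. Since $y^{\mathrm{UB}}\in P$, we get $q\le2^pm+p$, and McMullen's theorem applies. □

## 5 Instance

We illustrate Theorem 4.2 on the three-objective `Bensolvehedron` instance in Table 2 of [2]. Here $\mathcal X=[0,1]^{27}$ and $f(x)=\sum_c x_c\,c$, where $c$ runs over $\{-1,0,1\}^3$. For a generic positive weight $w$, the optimal point is the sum of all $c$ with $w^\top c<0$.

With three objectives, this yields the twelve permutations of $(-9,-3,-1)$ and $(-7,-5,-3)$, and the nadir point is $(-1,-1,-1)$. Each pair of objectives yields $(-9,-3)$ and $(-3,-9)$, and each single objective yields $-9$. For $y^{\mathrm{UB}}>y^{\mathrm N}$, the MCS therefore has

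$$1+3\cdot1+3\cdot2+12=22$$

vertices. For $y^{\mathrm{UB}}=y^{\mathrm N}$, the six points with $|S|=2$ coincide with points with $|S|=3$, which leaves 16. Both numbers agree with those reported in [2].

## 6 Discussion

The termination theorem is due to [2] and [3]; our contribution is its proof through Lemma 4.1. The proof in [3] is already short, and Table 1 shows which of its steps are removed. All three proofs use the facet description of the IPS and the finiteness of the set of vertices or faces.

Table 1: Steps used to bound the number of iterations.

| | Koenen et al. [2] | Csirmaz [3] | Section 4 |
|---|---|---|---|
| Locating the returned point | By its positive coefficients | By relative interiors of faces | Not needed |
| Separating improving from other iterations | Yes | Yes | Not needed |
| Count given by the argument, for $R=P$ | $\Phi+\phi_{p-1}$ | $\Phi+\phi_{p-1}$ | The same, or $\Phi$ if no weight is repeated |

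Treating all iterations alike also covers a borderline case. An LP can return a point that lies on the selected hyperplane but outside the selected facet. The IPS then grows although the objective value does not improve. The expansion lemma of [2] presumes a strict improvement, and the oracle of [3] returns no point in this situation. Identity (4) applies unchanged.

Several ingredients have a longer history. Grouping weights by their minimizers underlies the normal fan [5] and weight set decompositions [7]. A polytope of the same form as the MCS appears in Benson's algorithm [8], and Burton and Ozlen [9] study its number of dominated vertices. Describing vertices through coordinate projections, as in Theorem 4.2, is familiar from Fulkerson's anti-blocking polyhedra [10], of which $y^{\mathrm{UB}}-\mathcal Y_{MCS}$ is an example. The midpoint and lexicographic arguments in Lemmas 4.2 and 4.3 are folklore, see Bachtler [11, Lemmas 2.1 and 2.2].

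Finally, as in [2], the results assume that the LPs are solved exactly. The bounds count WSS LPs and do not include the work spent on convex hulls or distances.
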